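\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AI}{\mathcal{AI}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\peel}{peel}
\DeclareMathOperator{\osc}{osc}

\title{Exact Dependence Conditions for Interior Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Let $\M\subset\R^d$, $d\geq2$, be the compact support of a sample whose joint density differs from the product of its marginals by a relative error of at most $\alpha_n$. Picado and Oliveira showed that peeling the Devroye--Wise estimator decides whether $\M$ has empty interior, under conditions that force $\alpha_n$ to grow at most polynomially. For bounded densities, we determine exactly which sequences $\alpha_n$ can be allowed. First, we prove that peeling can be made consistent if and only if an explicit series diverges. When $1+\alpha_n=(n^{2/(d-1)}\log^\gamma n)^n$, this happens if and only if $\gamma\leq\min\{1/2,2/(d-1)\}$. Then we prove that a second series characterizes the existence of any consistent rule. The two criteria coincide precisely when $d\leq4$.

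\section{Introduction}

A basic question about a cloud of points in $\R^d$ is whether it fills a region or lies on a set of lower dimension. Aaron, Cholaquidis \& Cuevas \cite{ACC} answered it for independent samples using the estimator of Devroye \& Wise \cite{DW}, a union of small balls centered at the observations. They remove every ball that touches the boundary of the union, and declare the interior empty if nothing is left. Picado \& Oliveira \cite[Theorems 3.1 and 3.2]{PO} proved that this rule remains almost surely consistent for $\alpha_n$-almost independent samples, under summability conditions which imply $\alpha_n=O(n^C)$ for some $C$. Among later contributions, Kallel \& Louhichi \cite{KL} recover the homotopy type of the support from stationary dependent data, and Cholaquidis, Cuevas \& Pateiro-L\'opez \cite{CCP} estimate its dimension from independent data. We know of no result that enlarges the range of $\alpha_n$ in \cite{PO}, or that limits it.

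We give a necessary and sufficient condition, with no regularity assumption on the sequence $\alpha_n$. The critical growth is roughly $n^{2n/(d-1)}$, and the exact condition has three forms, for $d\leq4$, $d=5$ and $d\geq6$ (Theorem \ref{main}). In the full dimensional case we need neither a smooth boundary nor a lower bound on the density. An upper bound is used only when $\alpha_n$ grows faster than exponentially, so Theorem 3.2 of \cite{PO} is recovered, for every value of its tuning constant (Corollary \ref{nn}). We also treat samples with any fixed proportion of noise less than one, and we find the exact condition under which some rule, peeling or not, is consistent (Theorem \ref{any}).

The exponent $2/(d-1)$ is familiar from the entropy bound for convex sets of Bronshtein \cite{Br}, and from the probability that random points are in convex position (see B\'ar\'any \cite{Ba}). Those estimates concern one scale at a time. Our main step is to quantify the fact that a single convex surface cannot be extremal at all scales, in the spirit of the square function estimates of Dorronsoro \cite{Do}. Other borrowed techniques are credited where they are used.

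\section{Background}

We collect here the geometric definitions and the analytic facts needed later. Throughout, $d\geq2$ and $k=d-1$. Balls $B(x,r)$ are closed, and $\mu_d$ is Lebesgue measure.

\begin{defi}[\cite{DW,ACC}]
Given $\X_n=\{X_1,\dots,X_n\}$, put $\hat S_n(r)=\bigcup_{i\leq n}B(X_i,r)$. We call $B(X_i,r)$ a boundary ball if $\partial B(X_i,r)$ meets $\partial\hat S_n(r)$. The union of the other balls is denoted by $\peel(\hat S_n(r))$.
\end{defi}

\begin{defi}
A set $F\subset\R^d$ is $r$-exposed, where $r>0$, if for each $x\in F$ there is a unit vector $\nu_x$ such that
\begin{equation}\label{exposed}
\langle x'-x,\nu_x\rangle\leq\frac{|x'-x|^2}{2r}\qquad\text{for all }x'\in F.
\end{equation}
Equivalently, the open ball with center $x+r\nu_x$ and radius $r$ misses $F$.
\end{defi}

This property passes to subsets and to smaller radii. By Taylor's formula and compactness, a compact $\mathcal C^2$ submanifold of dimension less than $d$ is $r$-exposed for some $r$. So is any compact set with empty interior that satisfies the outside rolling condition of \cite{ACC,PO}.

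\begin{lema}\label{peel}
If $r>0$ and $\peel(\hat S_n(r))=\emptyset$, then $\X_n$ is $r$-exposed. If $\X_n$ is $r$-exposed, then $\peel(\hat S_n(r'))=\emptyset$ for $0\leq r'<r$.
\end{lema}
\begin{proof}
A point of $\partial B(X_i,r)\cap\partial\hat S_n(r)$ is at distance at least $r$ from every observation, which gives the first claim. For the second, the points $X_i+t\nu_{X_i}$ with $r'<t\leq r$ lie outside $\hat S_n(r')$. Hence $X_i+r'\nu_{X_i}\in\partial\hat S_n(r')$.
\end{proof}

For an integer $N\geq1$, let $\mathcal W_N$ be the class of functions on $\R^k$ supported in $[-N,N]^k$ whose gradient is $N$-Lipschitz. Fix an orthogonal basis of compactly supported $\mathcal C^3$ wavelets, with the scaling functions included in level $0$. The elements of level $i$ have the form $\psi(2^i\cdot-z)$, with $z\in\mathbb Z^k$ and $\psi$ in a finite list. They are therefore uniformly bounded, and their supports have diameter at most $C2^{-i}$ and bounded overlap. Let $\psi_\lambda$, $\lambda\in\Lambda_i$, be those whose support meets $[-N,N]^k$, so that $2^{ik}\leq|\Lambda_i|\leq C2^{ik}$.

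We use the standard coefficient bounds for $W^{2,\infty}$ and $W^{2,2}$ (see Meyer \cite{Me}). Every $G\in\mathcal W_N$ has a uniformly convergent expansion
\begin{equation}\label{wav}
G=\sum_{i\geq0}4^{-i}\sum_{\lambda\in\Lambda_i}c_\lambda\psi_\lambda,\qquad |c_\lambda|\leq C,\qquad\sum_{i\geq0}b_i^2\leq C,\quad\text{where }b_i^2=2^{-ik}\sum_{\lambda\in\Lambda_i}c_\lambda^2,
\end{equation}
and $C$ depends only on $k$ and $N$. We write $G_{<j}$ for the sum over $i<j$. The next lemma is the usual quantization argument (compare Cohen, Dahmen, Daubechies \& DeVore \cite{CDDD}), and holds in every dimension $k\geq1$.

\begin{lema}\label{code}
Given $N$, $j\geq0$ and $e>0$, there is a list of at most $\exp(C2^{jk})$ continuous functions with the following property. If $G\in\mathcal W_N$ satisfies $b_i\leq2^{j-i}e$ for all $i<j$, then some member of the list is within $C4^{-j}e$ of $G_{<j}$, both uniformly and in $L^2$. Here $C$ depends only on $k$ and $N$.
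\end{lema}
\begin{proof}
For $\lambda\in\Lambda_i$, $i<j$, replace $c_\lambda$ by $8^{i-j}ez_\lambda$, where $z_\lambda=\lfloor8^{j-i}c_\lambda/e\rfloor$. The error is supported in a fixed compact set and is at most $C\sum_{i<j}4^{-i}8^{i-j}e\leq C4^{-j}e$. By Cauchy--Schwarz, $\sum_{\Lambda_i}|z_\lambda|\leq(1+16^{j-i})|\Lambda_i|$. For $R\geq1$, at most $(CR)^m$ vectors of $\mathbb Z^m$ have $\ell^1$ norm at most $Rm$. So the logarithm of the number of outcomes is at most $C\sum_{i<j}(j-i)2^{ik}\leq C2^{jk}$.
\end{proof}

\textbf{Note:} $\D_j$ denotes the family of the $2^{jk}$ closed dyadic subcubes of $[0,1]^k$ of side $2^{-j}$. Matrices carry the Euclidean norm. The positive constants $c$ and $C$ may change from line to line, but never depend on $n$, $j$ or $r$.

\section{Interior Detection}

By a sample we mean a sequence $X_1,X_2,\dots$ of random vectors with a common law $P$ of compact support. Stationarity is not assumed. The dependence is controlled as in \cite{PO}; since all statements are asymptotic, we impose the condition only for large $n$.

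\begin{defi}
A sample is $\alpha_n$-almost independent, or $\AI(\alpha_n)$, if for all large $n$ the law of $(X_1,\dots,X_n)$ has a density with respect to $P^{\otimes n}$ that differs from $1$ by at most $\alpha_n$.
\end{defi}

Our criteria are expressed through the numbers
\begin{equation}\label{eps}
\eps_j=4^j\max_{n\in I_j}(1+\alpha_n)^{-1/n},\qquad I_j=\{n:2^{jk}\leq n<2^{(j+1)k}\},\quad j\geq0,
\end{equation}
and the function given by $\Phi(0)=0$ and
$$\Phi(t)=\begin{cases}t^2,&d\leq4,\\ t^2/\log(3+1/t),&d=5,\\ t^{(d-1)/2},&d\geq6.\end{cases}$$
In every case,
\begin{equation}\label{phi}
x^2\Phi(t)\leq\Phi(xt)\leq x^d\Phi(t)\quad(x\geq1),\qquad\Phi\Big(\frac1m\sum_{l=1}^mt_l\Big)\leq\frac{2^d}m\sum_{l=1}^m\Phi(t_l).
\end{equation}
For the last inequality, let $\bar t$ be the mean. The terms with $t_l\geq\bar t/2$ carry at least half of the sum and $\Phi(t)/t$ increases, so the mean of the $\Phi(t_l)$ is at least $\Phi(\bar t/2)$. Finally, put
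$$\Sigma_n(r)=\sum_{j:\,I_j\subset[1,n]}\Phi(r^{2d/k}\eps_j).$$

\subsection{Sampling without noise}

In this subsection $\M$ is the support of $P$.

\begin{teo}\label{main}
Let $r_n$ be radii, possibly depending on the sample, such that $r_n\to0$ a.s.
\begin{enumerate}
\item If $\M$ is $r$-exposed for some $r>0$, in particular if it is a compact $\mathcal C^2$ manifold of dimension less than $d$, then $\peel(\hat S_n(r_n))=\emptyset$ eventually a.s.
\item Let the sample be $\AI(\alpha_n)$ and let $P$ have a Lebesgue density $f$. Assume that $f$ is bounded or that $\log(1+\alpha_n)=O(n)$. If $\Sigma_n(r_n)\to\infty$ a.s., then $\peel(\hat S_n(r_n))\neq\emptyset$ eventually a.s. Such radii exist whenever
\begin{equation}\label{crit}
\sum_{j\geq0}\Phi(\eps_j)=\infty;
\end{equation}
one may take $r_n=1/\log(3+\Sigma_n(1))$.
\item If \eqref{crit} fails, there is an $\AI(\alpha_n)$ sample, with $P$ uniform on a ball, such that with positive probability $\peel(\hat S_n(r))=\emptyset$ for all $n$ and all $r<1/2$.
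\end{enumerate}
\end{teo}

\begin{ex}\label{examples}
If $1+\alpha_n=(n^{2/(d-1)}\log^\gamma n)^n$ for large $n$, then $\eps_j$ is of order $j^{-\gamma}$, so \eqref{crit} holds if and only if $\gamma\leq\min\{1/2,2/(d-1)\}$.

If $\log(1+\alpha_n)=O(n)$, then $\eps_j\geq c4^j$. The last term of $\Sigma_n(r_n)$ alone then tends to infinity as soon as $nr_n^d\to\infty$.
\end{ex}

Part 3 is proved in Section \ref{opt}. For part 2 we will enclose every exposed set in thin sets taken from short lists, starting with a reduction to convex functions. Let $\mathcal G$ be the class of convex, $C_d$-Lipschitz functions $g:\R^k\to\R$ with $|g(0)|\leq C_d$, for a large enough constant $C_d$. Let $\Gamma(g)$ be the graph of $g$ over $[0,1]^k$.

\begin{lema}\label{graphs}
Fix $L\geq1$. For $0<r\leq1$ there are homeomorphisms $T_1,\dots,T_{N_r}$ of $\R^d$, with $N_r\leq Cr^{-d}$, each multiplying volumes by $r^d$, such that every $r$-exposed $F\subset B(0,L)$ is contained in $\bigcup_lT_l(\Gamma(g_l))$ for some $g_l\in\mathcal G$.
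\end{lema}
\begin{proof}
Cover $B(0,L)$ by $Cr^{-d}$ balls of radius $r/4$, and the unit sphere by $C$ caps $\{|\nu-\nu_0|\leq1/4\}$ with $|\nu_0|=1$. Group the points $x\in F$ according to a ball containing $x$ and a cap containing $\nu_x$. For a given ball and cap, apply a similarity of ratio $1/r$ that takes the center of the ball to $(\frac12,\dots,\frac12,0)$ and the direction $\nu_0$ to $(0,\dots,0,-1)$.

Let $x=(u,t)$ and $x'=(u',t')$ be points of the group in these coordinates. Then $u,u'\in[0,1]^k$, $|x'-x|\leq1/2$, and \eqref{exposed} holds with $r=1$. It gives $\langle x'-x,\nu_0\rangle\leq|x'-x|/2$. By symmetry $|t'-t|\leq|x'-x|/2$, so $|x'-x|^2\leq\frac43|u'-u|^2$. Write $\nu_x=(w,-\tau)$, with $|w|\leq1/4$ and $\tau\geq3/4$. Now \eqref{exposed} yields $t'-t\geq\langle w/\tau,u'-u\rangle-|u'-u|^2$, that is,
$$t'+|u'|^2\geq t+|u|^2+\langle2u+w/\tau,\,u'-u\rangle.$$
The supremum over $x$ of the right-hand sides, as a function of $u'$, is some $g\in\mathcal G$ with $g(u)=t+|u|^2$ at every point of the group. For an empty group take $g=0$. The map $T_l$ is $(u,t)\mapsto(u,t-|u|^2)$ followed by the inverse similarity.
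\end{proof}

\begin{lema}\label{convex}
There are families $\mathcal A_j$ of compact sets, with $\log|\mathcal A_j|\leq C2^{jk}$, such that the following holds. For every $g\in\mathcal G$ there are numbers $e_j(g)$ with $\sum_j\Phi(e_j(g))\leq C$ such that, for each $j\geq0$, some member of $\mathcal A_j$ of volume at most $C4^{-j}e_j(g)$ contains $\Gamma(g)$. Here $C$ depends only on $d$.
\end{lema}
\begin{proof}
\emph{Smoothing.} We use the functional form of the classical passage from a convex body to a parallel body. The envelope $g^\circ(p)=\min_u\{g(u)+|p-u|^2/2\}$ has a $1$-Lipschitz gradient (Moreau \cite{Mo}). It is also $C_d$-Lipschitz and within $C_d^2/2$ of $g$. Let $p_g(u)$ be $u$ plus a subgradient of $g$ at $u$. The minimum defining $g^\circ(p_g(u))$ is attained at $u$.

Put $G=\chi g^\circ$, where $\chi$ is a fixed smooth cutoff equal to $1$ within distance $C_d$ of $[0,1]^k$. Then $G\in\mathcal W_N$, with $N$ depending only on $d$. If $\tilde G$ corresponds to $\tilde g\in\mathcal G$, then for $u,u'\in[0,1]^k$,
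\begin{equation}\label{transfer}
g(u)-\tilde g(u)\leq(G-\tilde G)(p_g(u)),\qquad|p_g(u)-p_g(u')|\geq|u-u'|.
\end{equation}
The first inequality follows by using $u$ as a competitor in $\tilde g^\circ(p_g(u))$, and the second from the monotonicity of subgradients.

\emph{The numbers $e_j$.} Expand $G$ as in \eqref{wav}. For $j\leq i$, let $m_{i,j}$ be the mean of the $2^{jk}$ largest $|c_\lambda|$, $\lambda\in\Lambda_i$. Put
$$t_j=\sum_{s\geq0}4^{-s}m_{j+s,j},\qquad w_j=\sum_{s\geq0}2^{-sk}m_{j+s,j}^2.$$
By Hardy's inequality, the squares of the successive means of a sequence add up to at most four times the sum of its squares. Apply this to the decreasing rearrangement of the $|c_\lambda|$. Its means decrease, so $\sum_{j\leq i}2^{jk}m_{i,j}^2\leq8\cdot2^{ik}b_i^2$. Therefore $\sum_jw_j\leq8\sum_ib_i^2\leq C$.

Suppose $t_j>0$. As $m_{i,j}\leq C$, there is an integer $s_0\geq0$ with $4^{s_0}\leq C/t_j$ such that the terms with $s>s_0$ contribute at most half of $t_j$. By Cauchy--Schwarz,
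$$t_j^2\leq4w_j\sum_{s=0}^{s_0}2^{s(k-4)}.$$
The last sum is at most $C$ if $k\leq3$, at most $C\log(3+1/t_j)$ if $k=4$, and at most $Ct_j^{2-k/2}$ if $k\geq5$. In all cases $\Phi(t_j)\leq Cw_j$.

Let $e_j=e_j(g)$ be the least integer power of $2$ that is at least
$$t_j+2^{-j}+\sum_{i<j}2^{i-j}b_i.$$
Then $2^{-j}\leq e_j\leq C$. The last two terms form sequences of $\ell^2$ norm at most $C$, and $\Phi(t)\leq Ct^2$ on bounded sets. Hence $\sum_j\Phi(e_j)\leq C$, by \eqref{phi}.

\emph{The families.} Fix $j$. Define the type of $g$ to be the value $e=e_j(g)$ together with an approximant of $G_{<j}$ from Lemma \ref{code}. There are at most $\exp(C2^{jk})$ types. Choose one representative in $\mathcal G$ of each type that occurs, and let $\tilde g$ be the one for $g$. Thus $|G_{<j}-\tilde G_{<j}|\leq C4^{-j}e$, and $t_j\leq e$ for both functions.

For $Q\in\D_j$, let $\omega_Q=\max_Q|g-\tilde g|$, attained at $u_Q$. By \eqref{transfer},
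$$\omega_Q\leq|G-\tilde G|(p_g(u_Q))+|G-\tilde G|(p_{\tilde g}(u_Q)).$$
Let $(p_Q)$ be either of these two families of points, and let $i\geq j$. By the second part of \eqref{transfer}, the support of a wavelet of level $i$ contains $p_Q$ for at most $C$ cubes $Q$. So the weights $\sum_Q|\psi_\lambda(p_Q)|$, $\lambda\in\Lambda_i$, are each at most $C$. By bounded overlap their total is at most $C2^{jk}$. Consequently
$$\sum_Q\sum_{\lambda\in\Lambda_i}|c_\lambda\psi_\lambda(p_Q)|\leq C2^{jk}m_{i,j},$$
and likewise for $\tilde G$. Multiplying by $4^{-i}$, summing over $i\geq j$ and adding the levels below $j$, we get $\sum_Q\omega_Q\leq C2^{jk}4^{-j}e$.

The integers $y_Q=\lceil4^j\omega_Q/e\rceil$ thus add up to at most $C2^{jk}$, which leaves at most $\exp(C2^{jk})$ possibilities for them. The set
$$\bigcup_{Q\in\D_j}\{(u,t):u\in Q,\ |t-\tilde g(u)|\leq y_Q4^{-j}e\}$$
contains $\Gamma(g)$ and has volume at most $C4^{-j}e$. Let $\mathcal A_j$ consist of all the sets so obtained.
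\end{proof}

\begin{prop}\label{lists}
Fix $L\geq1$. There are families $\mathcal B_j$ of compact sets, with $\log|\mathcal B_j|\leq C2^{jk}$, such that for $0<r\leq1$ and every $r$-exposed $F\subset B(0,L)$,
$$\sum_{j\geq0}\Phi\big(r^{2d/k}4^jv_j(F)\big)\leq C,\qquad\text{where }v_j(F)=\min\{\mu_d(B):F\subset B\in\mathcal B_j\}.$$
Here $C$ depends only on $d$ and $L$.
\end{prop}
\begin{proof}
By \eqref{phi}, it is enough to treat $r=2^{-ak/d}$ with $a\geq0$ an integer, so that $r^{2d/k}=4^{-a}$ and $N_r\leq C2^{ak}$. Let $\mathcal B_j$ consist of $B(0,L)$ and, for each $a\leq j$, of all the unions $\bigcup_{l\leq N_r}T_l(A_l)$ with $A_l\in\mathcal A_{j-a}$. Its size is as claimed. The terms with $j<a$ contribute at most $\sum_{j<a}\Phi(C4^{j-a})\leq C$. For $j\geq a$, the two previous lemmas give
$$4^{j-a}v_j(F)\leq Cr^d\sum_le_{j-a}(g_l)\leq\frac C{N_r}\sum_le_{j-a}(g_l).$$
Apply \eqref{phi} and sum over $j$.
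\end{proof}

The next lemma says that the sample does not fit in a very thin member of these families.

\begin{lema}\label{fit}
Let the sample be as in part 2 of Theorem \ref{main}, and let $0<\theta\leq1$. There is $c>0$ such that a.s., for all large $j$ and all $m\in I_j$, each $B\in\mathcal B_j$ containing at least $\theta m$ of $X_1,\dots,X_m$ satisfies $\mu_d(B)\geq c(1+\alpha_m)^{-1/(\theta m)}$.
\end{lema}
\begin{proof}
Given $0<\delta<1$, we can choose $c$ so that every set violating the volume bound has $P(B)\leq\delta(1+\alpha_m)^{-1/(\theta m)}$. This is clear if $f$ is bounded. Otherwise $(1+\alpha_m)^{-1/(\theta m)}$ is bounded below, and we use absolute continuity. By a union bound over $B$ and over the indices of the points in $B$, the assertion fails at a large $m$ with probability at most
$$(1+\alpha_m)\,|\mathcal B_j|\,2^m\delta^{\theta m}(1+\alpha_m)^{-1}\leq(C\delta^\theta)^m.$$
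Take $\delta$ small and apply the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, parts 1 and 2]
Part 1 follows from Lemma \ref{peel}, as in \cite{ACC}. For part 2, take $L$ with $\M\subset B(0,L)$. By Lemma \ref{fit} with $\theta=1$, there is a.s. a finite $j_0$ such that $4^jv_j(\X_n)\geq c\eps_j$ whenever $j\geq j_0$ and $I_j\subset[1,n]$. If $0<r_n\leq1$ and $\peel(\hat S_n(r_n))=\emptyset$, then $\X_n$ is $r_n$-exposed, and Proposition \ref{lists} gives
$$\Sigma_n(r_n)\leq C+\sum_{j<j_0}\Phi(\eps_j).$$
This can happen for only finitely many $n$. Finally, $\Sigma_n(r)\geq r^{2d^2/k}\Sigma_n(1)$ for $r\leq1$, by \eqref{phi}, which justifies the proposed radii.
\end{proof}

We may now return to the data-driven radius of \cite{ACC,PO}, where $\beta>6^{1/d}$ was required.

\begin{cor}\label{nn}
Let the sample be $\AI(\alpha_n)$ with $\log(1+\alpha_n)=o(n)$, and let $r_n=\beta\max_{i\leq n}\min_{l\leq n,\,l\neq i}|X_i-X_l|$, for any $\beta>0$. Eventually a.s., $\peel(\hat S_n(r_n))$ is empty if $\M$ is $r$-exposed for some $r$, and non-empty if $P$ has a Lebesgue density.
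\end{cor}
\begin{proof}
Events about $\X_n$ of probability $O(\exp(-cn))$ under independence occur only finitely often for our sample. Cover $\M$ by finitely many arbitrarily small balls of positive mass. Eventually each contains two observations, so $r_n\to0$.

Now let $P$ have density $f$, fix $R>0$, and let $Z$ count the observations with no other within distance $Rn^{-1/d}$. Under independence, Lebesgue's differentiation theorem gives $\mathbb EZ/n\to\int f\exp(-\mu_d(B(0,R))f)>0$. Moving one point changes $Z$ by a bounded amount, since the counted points are $Rn^{-1/d}$-separated. The bounded differences inequality \cite{Mc} gives $\mathbb P(Z=0)\leq\exp(-c(\mathbb EZ)^2/n)$. Hence $nr_n^d\to\infty$ a.s., and Theorem \ref{main} applies by Example \ref{examples}.
\end{proof}

\subsection{Sampling with noise}

Suppose now that only a proportion $\theta\in(0,1]$ of the observations is guaranteed to come from $\M$. We discard points before peeling.

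\begin{algo}\label{alg}
Call a subsample of $\X_n$ admissible if it contains at least $\theta m$ of $X_1,\dots,X_m$ whenever $1/r_n\leq m\leq n$. Declare the interior empty if and only if some admissible subsample has empty peeling at radius $r_n$.
\end{algo}

\begin{teo}
Define $\eps_j$ and $\Sigma_n$ with the exponent $-1/(\theta n)$ in \eqref{eps}, and let $r_n\to0$ be positive numbers with $\Sigma_n(r_n)\to\infty$.
\begin{enumerate}
\item If $\M$ is $r$-exposed for some $r$ and a.s. contains at least $\theta m$ of $X_1,\dots,X_m$ for all large $m$, then Algorithm \ref{alg} declares the interior empty eventually a.s.
\item If the sample is $\AI(\alpha_n)$ and $P$ has a bounded Lebesgue density, then it declares the interior non-empty eventually a.s.
\end{enumerate}
\end{teo}
\begin{proof}
In the first case, the observations on $\M$ eventually form an admissible subsample with empty peeling. In the second, Lemma \ref{fit} shows that for large $n$ every admissible $F$ has $4^jv_j(F)\geq c\eps_j$ whenever $I_j\subset[1/r_n,n]$. The remaining terms of $\Sigma_n(r_n)$ have $\eps_j\leq4^j<r_n^{-2/k}$, so they add up to at most $C$. If $F$ has empty peeling, Proposition \ref{lists} therefore gives $\Sigma_n(r_n)\leq C$, which is false for large $n$.
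\end{proof}

For independent draws from a mixture of a law on $\M$ and uniform noise, this allows any fixed proportion of noise below $1-\theta$. The denoising method of \cite[Section 4]{PO} needs a proportion tending to zero. On the other hand, that method also aims at removing every noisy point, while Algorithm \ref{alg} only decides about the interior, and does so by exhaustive search.

\section{Optimality}\label{opt}

The counterexamples in this section are sequences that lie on a random hypersurface. We first explain how to turn them into samples with a prescribed marginal. Call a random sequence a \emph{component} of a sample if the law of the whole sample dominates a positive multiple of the law of that sequence.

\begin{lema}\label{complete}
Suppose that each $W_i$ has law at most $DP$, and that $(W_1,\dots,W_n)$ has law at most $D_nP^{\otimes n}$. Then $(W_i)$ is a component of an $\AI(D_n+2^n)$ sample with marginal $P$.
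\end{lema}
\begin{proof}
Let $b=1/(2D)\leq1/2$. With probability $b$ use $(W_i)$. Otherwise use independent variables with laws $(P-b\,\mathrm{Law}(W_i))/(1-b)\leq2P$. All marginals equal $P$, and the joint density with respect to $P^{\otimes n}$ lies in $[0,D_n+2^n]$.
\end{proof}

\begin{lema}\label{major}
Let $\Psi$ be $\Phi$ or $t\mapsto t^2$, and assume $\sum_j\Psi(\eps_j)<\infty$. There are $e_j\in(0,1]$, with $\sum_j\Psi(e_j)<\infty$ and $1/2\leq e_{j+1}/e_j\leq2$, having the following property. Let $Y_1,Y_2,\dots$ take values in $[-1,1]^d$ and satisfy, for some $C$,
\begin{equation}\label{dens}
(Y_1,\dots,Y_n)\text{ has a Lebesgue density at most }(C4^j/e_j)^n\qquad(j\geq0,\ n\in I_j).
\end{equation}
Let $V$ be independent of $(Y_n)$ and uniform on $B(0,1)$. Then $(Y_n+V)$ is a component of an $\AI(\alpha_n)$ sample with $P$ uniform on $B(0,1+\sqrt d)$.
\end{lema}
\begin{proof}
Choose $1\leq x_j\to\infty$ so slowly that $\sum\Psi(x_j\eps_j)<\infty$, and put $e_j=\min\{1,\sup_i2^{-|i-j|}x_i\eps_i\}$. The bounds on $e_{j+1}/e_j$ are clear, and $\Psi(e_j)\leq\sum_i4^{-|i-j|}\Psi(x_i\eps_i)$ is summable in $j$. Adding $V$ preserves \eqref{dens} and makes the marginal densities uniformly bounded. So Lemma \ref{complete} applies with $D_n=(C4^j/e_j)^n$, for a larger $C$. Since $e_j/\eps_j\to\infty$ and $1+\alpha_n\geq(4^j/\eps_j)^n$ on $I_j$, we have $D_n+2^n\leq\alpha_n$ for large $n$.
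\end{proof}

\subsection{The peeling rule}

Each observation will be placed on top of a bump of its own, whose shape is extremal for the Cauchy--Schwarz step of Lemma \ref{convex}.

\begin{proof}[Proof of Theorem \ref{main}, part 3]
Take $e_j$ from Lemma \ref{major} with $\Psi=\Phi$. For each $j$, let $s_0=\lfloor\log_4(1/e_j)\rfloor$ and define
$$a_0=e_j\quad(k\leq3),\qquad a_s=\frac{4^se_j}{s_0+1}\text{ for }0\leq s\leq s_0\quad(k=4),\qquad a_{s_0}=4^{s_0}e_j\quad(k\geq5),$$
all other $a_s$ being zero. Then $0\leq a_s\leq1$, $\sum4^{-s}a_s=e_j$ and $\sum2^{-sk}a_s^2\leq C\Phi(e_j)$.

Let $\zeta$ be smooth on $\R^k$, equal to $1$ on $B(0,1/8)$ and supported in $\{|u|<1/4\}$. Put $h_j=2^{-j-3}$ and
$$\phi_j(u)=h_j^2\sum_s4^{-s}a_s\,\zeta(2^su/h_j).$$
The derivatives of the summands are nonzero on disjoint annuli. Hence
$$\phi_j(0)=h_j^2e_j,\qquad|D^2\phi_j|\leq C,\qquad|D^3\phi_j(u)|\leq\frac C{|u|},\qquad\int|D^2\phi_j|^2\leq Ch_j^k\Phi(e_j).$$
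Writing $\osc_Q$ for the oscillation on $Q$, we deduce that for $i\leq j$ and any $u_0$,
\begin{equation}\label{osc}
\sum_{Q\in\D_{j+3}}h_j^k\osc_QD^2\phi_i(\cdot-u_0)\leq C\int_{|u|\leq Ch_i}\min\Big\{1,\frac{h_j}{|u|}\Big\}du\leq Ch_i^k\,2^{(i-j)/2},
\end{equation}
where the last step uses $\min\{1,x\}\leq\sqrt x$.

Fix a small $\eta>0$ and start from $g_0=0$. At step $n\in I_j$, call $Q\in\D_{j+3}$ \emph{free} if $|D^2g_{n-1}|\leq1$ on $Q$ and its interior contains none of $U_1,\dots,U_{n-1}$. Choose a free cube uniformly, and choose $U_n$ uniformly in the concentric cube of half its side. Set
$$g_n=g_{n-1}+\eta\sigma_n\xi_n\phi_j(\cdot-U_n),\qquad Y_n=(U_n,g_n(U_n)).$$
Here the sign $\sigma_n$ is chosen so that $\sigma_n\int\langle D^2g_{n-1},D^2\phi_j(\cdot-U_n)\rangle\leq0$, and $\xi_n$ is then drawn independently and uniformly from $[0,1]$.

We check inductively that at least a quarter of the cubes are free. Since $|I_i|h_i^k\leq1$, the choice of signs gives $\int|D^2g_{n-1}|^2\leq C\eta^2\sum_i\Phi(e_i)$. Together with \eqref{osc}, this yields
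$$\sum_Qh_j^k\max_Q|D^2g_{n-1}|\leq\int_{[0,1]^k}|D^2g_{n-1}|+\sum_Qh_j^k\osc_QD^2g_{n-1}\leq C\eta\leq\frac12$$
for $\eta$ small, independently of $n$. So at most half of the cubes violate the first requirement. Fewer than $n<2^{(j+3)k}/4$ violate the second.

Given the past, $U_n$ thus has density at most $2^{k+2}$. Given also $U_n$, the height $g_n(U_n)$ is uniform on an interval of length $\eta h_j^2e_j$. As $4^j/e_j$ increases with $j$, \eqref{dens} follows.

Step $n$ changes the function only in the interior of a free cube. Therefore $Y_1,\dots,Y_n$ all lie on the graph of $g_n$ and, for small $\eta$, $|D^2g_n|\leq2$ everywhere. Since $g_n$ is supported in $[0,1]^k$, also $|g_n|\leq1$. By Taylor's formula, the unit normals of the graph satisfy \eqref{exposed} with $r=1/2$. So $\{Y_1+V,\dots,Y_n+V\}$ is $\frac12$-exposed for every $n$, and Lemmas \ref{major} and \ref{peel} finish the proof.
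\end{proof}

\subsection{Arbitrary rules}

A rule is a sequence of measurable functions of $(X_1,\dots,X_n)$ with values ``empty'' and ``non-empty''. We ask it to separate two classes of $\AI(\alpha_n)$ samples:
\begin{itemize}
\item[$(H_0)$] $\M$ is a compact $\mathcal C^2$ manifold without boundary, of dimension $1\leq d'<d$, and $P$ has a bounded density with respect to its volume;
\item[$(H_1)$] $P$ has a bounded Lebesgue density.
\end{itemize}

\begin{teo}\label{any}
Let $\eps_j$ be given by \eqref{eps}.
\begin{enumerate}
\item If $\sum_j\eps_j^2=\infty$, some rule is correct eventually a.s. for every sample in $(H_0)$ or $(H_1)$.
\item If $\sum_j\eps_j^2<\infty$, no rule has error probability tending to zero for all these samples. This remains so if $P$ is known to be uniform, either on a ball or on a connected closed $\mathcal C^2$ hypersurface.
\end{enumerate}
\end{teo}

\begin{proof}[Proof of part 1]
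We use a description length statistic, in the manner of Barron \& Cover \cite{BC}. Let $n_j\in I_j$ attain the maximum in \eqref{eps}. For each $N$ and $j$, consider all functions
$$\delta(x)=\min_{l\leq N}|x_{a_l}-\tilde G_l(x_{J_l})|.$$
Here $J_l$ is a non-empty set of coordinates, $a_l$ is a coordinate outside $J_l$, and $\tilde G_l$ belongs to a list of Lemma \ref{code}, in dimension $|J_l|\leq k$, for $N$, $j$ and some $e\in\{1,2^{-1},\dots,2^{-j}\}$. For $h\in\{1,2^{-1},\dots,2^{-3j}\}$, put
$$\rho=c_Nh^{-1}\exp(-\delta/h)\,\mathbf 1_{[-N,N]^d},\qquad c_N=(2N)^{-d},$$
so that $\int\rho\leq1$. There are at most $\exp(C_Nn_j)$ such functions. Average $\rho^{\otimes n_j}$ over them, and sum over $N$ with weights $2^{-N}$. This gives a positive function $q_j$ with $\int q_j\leq1$. Let $\tau_j=4^jq_j(X_1,\dots,X_{n_j})^{-1/n_j}$, and answer ``empty'' if and only if
$$\sum_{j:\,n_j\leq n}\tau_j^2\leq\Big(\sum_{j:\,n_j\leq n}\eps_j^2\Big)^{1/2}.$$

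Under $(H_1)$ with $f\leq K$, we have $\mathbb Eq_j(X_1,\dots,X_{n_j})\leq(1+\alpha_{n_j})K^{n_j}$ for large $j$. By Markov's inequality and Borel--Cantelli, $\tau_j\geq\eps_j/(2K)$ eventually a.s., so the rule is eventually correct.

Under $(H_0)$ it suffices to prove $\sum\tau_j^2<\infty$ a.s. For some $N$, the manifold lies in $[-N,N]^d$ and is covered by $N$ pieces with two properties. On the $l$-th piece $x_{a_l}=G_l(x_{J_l})$, where $|J_l|=d'$ and $G_l\in\mathcal W_N$. Also, the image under $x\mapsto x_{J_l}$ of the restriction of $P$ to that piece has a bounded density.

For each $G_l$, round $2^{-j}+\sum_i2^{-|i-j|}b_i$ up to an integer power of $2$, and call it $e_{j,l}$. These numbers are square summable in $j$, hence at most $1$ for large $j$. The levels $i\geq j$ of $G_l$ have $L^2$ norm at most $C\sum_{i\geq j}4^{-i}b_i\leq C4^{-j}e_{j,l}$. So Lemma \ref{code} provides $\tilde G_l$ with $\|G_l-\tilde G_l\|_2\leq C4^{-j}e_{j,l}$.

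Let $\delta_j$ be the resulting function, and $\bar\delta_j$ its mean over $X_1,\dots,X_{n_j}$. Whatever the dependence,
$$\mathbb E\bar\delta_j^2\leq\mathbb E\delta_j(X_1)^2\leq C16^{-j}\sum_le_{j,l}^2,$$
so $\sum_j(4^j\bar\delta_j)^2<\infty$ a.s. Keep in $q_j$ only the term with $\delta=\delta_j$ and with $h$ within a factor $2$ of $\bar\delta_j+8^{-j}$. For large $j$ this gives $\tau_j\leq C(4^j\bar\delta_j+2^{-j})$, which is square summable.
\end{proof}

\begin{proof}[Proof of part 2]
Take $e_j$ from Lemma \ref{major} with $\Psi(t)=t^2$. Let $\zeta$ now be smooth, equal to $1$ on $[0,1]^k$ and supported in $(-1,2)^k$. For a dyadic cube $Q$, let $\zeta_Q$ be its rescaled copy, equal to $1$ on $Q$ and supported in the interior of the tripled cube $3Q$. With independent $\xi_Q$ uniform on $[-1,1]$ and a small $\eta>0$, put
$$g=\eta\sum_{j\geq0}4^{-j}e_j\sum_{Q\in\D_j}\xi_Q\zeta_Q.$$

\emph{A $\mathcal C^2$ modification.} We modify $g$ on a small set, as in the Lusin-type theorems of Calder\'on \& Zygmund \cite{CZ}. Write $e_j=\gamma_ja_j$, with $\gamma_j\downarrow0$ and $\sum a_j^2<\infty$. Let $s_{-1}=0$. Keep $Q\in\D_j$ if $|D^2s_{j-1}|\leq1$ on $3Q$, and set
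$$s_j=s_{j-1}+\eta4^{-j}a_j\sum_{Q\in\D_j\text{ kept}}\xi_Q\zeta_Q.$$
For small $\eta$, induction gives $|D^2s_j|\leq2$. Hence
$$g^*=\sum_j\gamma_j(s_j-s_{j-1})=\sum_j(\gamma_j-\gamma_{j+1})s_j$$
is of class $\mathcal C^2$. It is supported in $[-1,2]^k$, and $|g|,|g^*|\leq C\eta<1$.

If $g(u)\neq g^*(u)$, then $u\in3Q$ for some $j$ and some discarded $Q\in\D_j$. As $|D^3s_{j-1}|\leq C\eta2^j$, this forces $|D^2s_{j-1}(u)|\geq1/2$. But $(D^2s_j(u))_j$ is a martingale with second moments at most $C\eta^2$. By Doob's inequality, $\mathbb P(g(u)\neq g^*(u))\leq1/4$ for small $\eta$. So with probability at least $1/2$, the set $E=\{u\in[0,1]^k:g(u)=g^*(u)\}$ has measure at least $1/2$.

Condition $\xi=(\xi_Q)$ on this event. Given $\xi$, draw $U_1,U_2,\dots$ independently and uniformly from $E$, and put $Y_l=(U_l,g(U_l))$. Let $V$ be as in Lemma \ref{major}.

\emph{The sequence $(Y_l+V)$ must be declared empty.} Fix a smooth connected closed hypersurface whose intersection with $[-2,3]^k\times[-1,1]$ is $[-2,3]^k\times\{0\}$. Replace this flat piece by the graph of $g^*$, and translate by $V$. Given $\xi$ and $V$, the points $Y_l+V$ are independent, with a common bounded density on the resulting $\mathcal C^2$ hypersurface. Since $(1+\alpha_n)^{1/n}\to\infty$, Lemma \ref{complete} makes them a component of an $\AI(\alpha_n)$ sample with uniform marginal on that hypersurface. A consistent rule therefore answers ``empty'' on $(Y_l+V)$ with probability tending to one, first given $\xi$ and $V$, and then unconditionally by dominated convergence.

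It remains to find an event $\Omega_0$ of positive probability, depending only on $(U_l)$, given which \eqref{dens} holds. The rule will still answer ``empty'' with probability tending to one given $\Omega_0$. By Lemma \ref{major}, its error probability then stays away from zero on a sample with uniform marginal on a ball.

\emph{The density bound.} We argue by local nondeterminism, an idea due to Berman \cite{Be}. Put $\Delta_1=1$, $\Delta_l=\min_{m<l}\|U_l-U_m\|_\infty$ and $Z_l=\max\{1,(l^{1/k}\Delta_l)^{-1}\}$. Given $\xi,U_1,\dots,U_{l-1}$, the probability that $Z_l>z$ is at most $Cz^{-k}$ for $z\geq1$. So the conditional mean of $Z_l^{1/2}$ is at most a constant $C_1$. By Markov's inequality,
$$\Omega_0=\Big\{\prod_{l\leq n}Z_l^{1/2}\leq(3C_1)^n\text{ for all }n\Big\}$$
has probability at least $1-\sum_{n\geq1}3^{-n}=1/2$.

Let $n\in I_j$. The law of $(\xi,U_1,\dots,U_n)$ is at most $2^{n+1}$ times the reference law under which $\xi$ is unconditioned and the $U_l$ are independent of it, and independent and uniform on $[0,1]^k$. Work under the reference law and fix $U_1,\dots,U_n$.

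For $l\leq n$, let $i$ be the least integer with $2^{1-i}\leq\Delta_l$, and let $Q\in\D_i$ contain $U_l$. Then $\zeta_Q(U_l)=1$ and $\zeta_Q(U_m)=0$ for $m<l$. Conditioning on all coefficients but $\xi_Q$, we see that the density of $g(U_l)$ given $g(U_1),\dots,g(U_{l-1})$ is at most
$$\frac{4^i}{2\eta e_i}\leq\frac{4^j}{2\eta e_j}\,8^{\max\{i-j,0\}}\leq C\,\frac{4^j}{e_j}\,Z_l^3.$$
Here we used $2^i<4/\Delta_l$ and $2^{-j}<2l^{-1/k}$. Multiply these bounds over $l\leq n$. Since $\prod_{l\leq n}Z_l^3\leq(3C_1)^{6n}$ on $\Omega_0$, returning to the original law and conditioning on $\Omega_0$ gives \eqref{dens}.
\end{proof}

\begin{ex}
For $d\leq4$ we have $\Phi(t)=t^2$, so peeling succeeds whenever any rule does. For $d\geq5$, take $1+\alpha_n=\big(n^{2/(d-1)}\sqrt{\log n\,\log\log n}\,\big)^n$ for large $n$. Then $\eps_j^2$ is of order $1/(j\log j)$, so $\sum\eps_j^2=\infty$ while $\sum\Phi(\eps_j)<\infty$. The interior can still be detected, but not by peeling with radii tending to zero.
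\end{ex}

\end{document}
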